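\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[sort&compress]{natbib}
\usepackage{algorithm, algorithmic}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hPi}{\widehat{\Pi}}

\begin{document}

\title{Calibration guarantees for stable learners and\\ random forests without a calibration set}
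\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for histogram binning assume that the classifier was trained on other data. We determine the worst-case price of calibrating a binary classifier on its own $n$ training points. Suppose that deleting a training point changes the predicted score by at most a known $\beta$ in root mean square. We give a randomized binning method whose expected squared calibration error and expected increase in Brier score are both $O(n^{-2/3}+\beta^{4/5})$, with no other assumption on the i.i.d.\ data. In the worst case, no method with black-box access to the learner has a better rate, however often it refits, and a single train/calibration split cannot beat $\beta^{1/2}$. For bagged ensembles with $L$ members, including Breiman's random forests, stability is automatic. Applied to out-of-bag scores, the method then has the distribution-free guarantee $O((1/n+1/L)^{2/5})$. For ensembles of arbitrary base learners, the exponent $2/5$ is optimal among all recalibration maps fitted to out-of-bag scores and labels.
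\end{abstract}

\tableofcontents

\section{Introduction}
A probabilistic classifier is calibrated if, among the cases where it predicts $r$, the label is $1$ with frequency $r$. The usual way to obtain this property is to train a model on one part of the data and to recalibrate its score on another part. \citet{gupta2021distribution} showed that for the histogram binning method of \citet{zadrozny2001obtaining}, the second part need not be split again: the same points can choose the bins and estimate their biases. Their analysis conditions on the model, so the split between training and calibration remains. They asked whether distribution-free (DF) guarantees can be given for other methods that reuse data, and named random forests among them.

In this paper we remove the remaining split. Let $\D=\{Z_i\}_{i\in[n]}$, where $Z_i=(X_i,Y_i)$, and a test point $Z=(X,Y)$ be i.i.d.\ from a distribution $P$ on $\Xcal\times\{0,1\}$. A learner uses all of $\D$, and possibly an independent seed, to produce a score $g:\Xcal\to[0,1]$. A calibrator must use the same $\D$ to produce a predictor $h$ with values in $[0,1]$. We allow $h$ to use fresh randomness at each test point. Conditioning on $\D$ always includes conditioning on any randomness used during training.

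A constant predictor is easy to calibrate, so we also require that $h$ retain the accuracy of $g$.

\begin{definition}[Cost of calibration]\label{def:cost}
The $\ell_2$ expected calibration error and the Brier score of $h$ are given by
\[
\ECE(h)^2=\E\big[(\E[Y\mid h(X),\D]-h(X))^2\,\big|\,\D\big],\qquad \Br(h)=\E[(Y-h(X))^2\mid\D].
\]
The \emph{cost} of a calibrator, for a given learner and distribution, is
\[
\max\big\{\E\,\ECE(h)^2,\ \ \E\,\Br(h)-\E\,\Br(g)\big\}.
\]
\end{definition}

We also use the two probabilistic notions of \citet{gupta2020distribution} and \citet{gupta2021distribution}. The predictor is $(\varepsilon,\alpha)$-\emph{marginally calibrated} if $|\E[Y\mid h(X),\D]-h(X)|\le\varepsilon$ with probability at least $1-\alpha$. It is $(\varepsilon,\alpha)$-\emph{conditionally calibrated} if, with probability at least $1-\alpha$ over $\D$, this inequality holds almost surely over the test point.

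The achievable cost depends on how strongly the learner reacts to one observation.

\begin{definition}[Stability]\label{def:stability}
For each $i$, let $g_i:\Xcal\to[0,1]$ be a score that depends only on $\D\setminus\{Z_i\}$ and the seed. The \emph{leave-one-out scores} are $S_i=g_i(X_i)$. The learner is $\beta$-\emph{stable} under $P$, for $\beta\in[0,1]$, if
\[
\frac1n\sum_{i=1}^n\E\,(g(X)-g_i(X))^2\le\beta^2 .
\]
\end{definition}

Ordinarily $g_i$ is the learner refitted without $Z_i$, and this is a mean-square form of hypothesis stability \citep{bousquet2002stability}. For a random forest, $g_i$ is the average of the trees that did not see $Z_i$, so $S_i$ is the out-of-bag score. The definition involves only predictions at a fresh point. In particular, a stable learner may interpolate its training labels. The usual post-hoc setting is the case $\beta=0$.

\subsection{Prior work on calibration with data reuse}
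For a fixed score, \citet{gupta2021distribution} bound the expected squared ECE of uniform-mass binning with $B$ bins by $O(B/n)$. Balancing this against a loss of sharpness of order $B^{-2}$ gives the rate $n^{-2/3}$, which \citet{sun2023minimum} obtain under regularity assumptions. \citet{hu2026optimal} prove that the corresponding trade-off is optimal for online recalibration. \citet{rossellini2026analysis} give a DF bound on the ECE of isotonic regression. These results do not cover a score trained on the very labels used to calibrate it.

Calibrating on out-of-bag or cross-validated scores is common in practice; see \citet{bostrom2008calibrating} for forests and \citet{vanderlaan2023causal} for cross-calibration. Cross-fitted calibration statistics can be controlled one fold at a time \citep{hanada2026noisy}, but this does not describe the model trained on all the data. \citet{futami2024information} bound the effect of reusing training data in terms of conditional mutual information, which need not be small for a forest. For prediction intervals, out-of-bag methods have assumption-free marginal coverage \citep{kim2020predictive}. We know of no earlier DF bound on the ECE of a random forest calibrated on its own training data.

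Leave-one-out estimation of a single risk under stability goes back to \citet{rogers1978finite} and \citet{devroye1979distribution}; see also \citet{feldman2018generalization} and \citet{bayle2020cross}. Lemma~\ref{lem:variance} below is a form of the second-moment argument from this literature. \citet{soloff2024bagging} discovered that bagging is stable for every base learner, and Lemma~\ref{lem:bagging} is essentially their result. On the negative side, \citet{nachum2025structure} prove lower bounds for $k$-fold cross-validation, and \citet{kim2023black} and \citet{luo2024limits} study the limits of black-box testing. Our query model is in the spirit of the latter two papers.

\subsection{Our contribution}
We show that the minimax cost of black-box calibration of a $\beta$-stable learner on its training data is, up to absolute constants,
\begin{equation}\label{eq:rate}
n^{-2/3}+\beta^{4/5}\qquad\text{for all }n\ge1\text{ and }\beta\in[0,1].
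\end{equation}
Thus, in the worst case, the training data are as good as $n$ fresh calibration points exactly when $\beta=O(n^{-5/6})$.

The upper bound (Theorem~\ref{thm:upper}) is attained by a method that we call LOB, for leave-one-out binning, with a grid size chosen from $n$ and $\beta$. LOB uses each point three times: to train the model, to choose the bins and to estimate their biases. Its bins have soft edges, and they balance the product of mass and width. The lower bound (Theorem~\ref{thm:blackbox}) holds even for methods that refit the learner on fabricated data, or on data that include the test point.

For bagged ensembles, we obtain guarantees that hold for every distribution and every base learner (Corollary~\ref{cor:forest}). This answers the question of \citet{gupta2021distribution} for random forests recalibrated on their out-of-bag scores. Theorem~\ref{thm:oob} shows that no map fitted to those scores has a better exponent for all base learners.

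\textbf{Organization.} Section~\ref{sec:naive} explains why the obvious approaches fall short. Section~\ref{sec:analysis} presents LOB and its guarantees, and Section~\ref{sec:lower} presents the lower bounds. All proofs are in Appendix~\ref{app:proofs}. Throughout, $C$ and $c_0$ denote positive absolute constants that may change from line to line. In lower bounds, $\Xcal$ is any uncountable standard Borel space; all such spaces are isomorphic.

\section{Sample splitting is inefficient and naive reuse is invalid}\label{sec:naive}
A \emph{split method} fixes $r\in[n]$ and trains the learner on $n-r$ points. It then applies a possibly randomized map to the resulting score, fitted to the scores and labels of the other $r$ points.

\begin{proposition}\label{prop:split}
For every $n$, $\beta$ and split method, there is a distribution and a $\beta$-stable learner for which the cost is at least $c_0\beta^{1/2}$.
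\end{proposition}

For example, if $\beta=1/n$, splitting costs at least $c_0n^{-1/2}$ in the worst case, whereas \eqref{eq:rate} is of order $n^{-2/3}$. The natural alternative is to give the pairs $(S_i,Y_i)$ to an existing binning method. This can fail completely, even for very stable learners.

\begin{example}
Let the labels be fair coins, independent of the features, and let $T=\sum_iY_i$. Take $g\equiv T/n$, so that $\beta\le1/n$ and $S_i=(T-Y_i)/(n-1)$. Every positive point has a lower score than every negative point, and the test score lies between the two groups. Uniform-mass binning with two bins (ties broken at random) therefore outputs a value within $O_P(n^{-1/2})$ of $0$ or $1$. Its ECE tends to $1/2$.

Fixed bin edges do not repair this. Take $g\equiv\frac12+\eta\prod_i(2Y_i-1)$, which is $2\eta$-stable. An edge at $1/2$ separates the leave-one-out scores of the two classes, and the test score always falls with the positives. If some label is $1$, the ECE is $1/2$, however small $\eta>0$ is.
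\end{example}

\section{Analysis of binning without a calibration set}\label{sec:analysis}
The example shows that bin membership must vary continuously with the score. We use randomized rounding, a familiar device in sequential calibration \citep{kakade2008deterministic}. Fix an integer $B\ge1$. A score $t$ is rounded to $k\in\{0,\dots,B\}$ with probability $\Lambda_k(t)=(1-|Bt-k|)_+$. The true law of the rounded score and the label, and its leave-one-out estimate, are
\[
\mu(k,y)=\E[\Lambda_k(g(X))\ind{Y=y}\mid\D],\qquad
\hmu(k,y)=\frac1n\sum_{i=1}^n\Lambda_k(S_i)\ind{Y_i=y}.
\]
For a function $\psi$ on $\{0,\dots,B\}\times\{0,1\}$, we write $\mu(\psi)$ and $\hmu(\psi)$ for its integrals, and
\[
\|\nabla\psi\|^2=\sum_{y\in\{0,1\}}\sum_{k=1}^B(\psi(k,y)-\psi(k-1,y))^2 .
\]

Informally, the estimated bias of a bin has two sources of error. Sampling noise is large when the bin has little mass. The effect of data reuse is large when the bin has steep edges relative to its mass. A soft bin that spans $\rho$ grid steps has $\|\nabla\psi\|^2$ of order $1/\rho$. Lemma~\ref{lem:key} below suggests that its mass should be at least $1/(B\rho)$. Measured on $[0,1]$, this says that mass times width should be at least $B^{-2}$. We will see that bins which are just this large lose only $O(B^{-2})$ in Brier score.

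\subsection{Key lemmas on leave-one-out averages}
Let $\E_i$ denote integration over $Z_i$ alone.

\begin{lemma}\label{lem:variance}
Let $U_1,\dots,U_n$ be square-integrable functions of $\D$ with values in a Euclidean space, such that $\E_iU_i=0$ for all $i$. Then
\[
\E\Big\|\sum_iU_i\Big\|^2\le\sum_i\E\|U_i\|^2+\sum_{i\ne j}\E\|U_i-\E_jU_i\|^2 .
\]
\end{lemma}

The next lemma says that a stable statistic cannot concentrate its fluctuations on the event that a sample average is atypical.

\begin{lemma}\label{lem:weighted}
Let $\lambda(Z)\in[0,1]$ have mean $p$, and let $\xi=\frac1n\sum_i\lambda(Z_i)-p$. If $F$ is a bounded function of $\D$ with $\E F=0$, then
\[
\E\big[\xi^2F^2\ind{\xi\le p}\big]\le\frac{10p}{n}\sum_i\E(F-\E_iF)^2 .
\]
\end{lemma}

The third lemma plays the role that the Markov property of order statistics plays for a fixed score. It holds for all test functions at once, so the bins may depend on the data. Its variance term involves the law $\mu$ of the \emph{trained} score, which is itself random.

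\begin{lemma}\label{lem:key}
For a $\beta$-stable learner, there is a random variable $R\ge0$ with $\E R^2\le C(B/n+B^3\beta^2)$ such that almost surely, for every $\psi$ with values in $[-1,1]$,
\[
|\hmu(\psi)-\mu(\psi)|\le R\sqrt{\mu(\psi^2)+\|\nabla\psi\|^2/B}+R^2 .
\]
\end{lemma}

\subsection{Main results}
\begin{algorithm}[t]
\caption{LOB: leave-one-out binning}\label{alg:lob}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} score $g$, leave-one-out scores and labels $(S_i,Y_i)_{i\in[n]}$, grid size $B$
\STATE {\bfseries Output:} randomized predictor $h$ with at most $B+1$ values
\STATE $\hmu(j)\gets\frac1n\sum_i\Lambda_j(S_i)$ for $j=0,\dots,B$
\STATE $\rho(k)\gets$ the least integer $r\ge1$ with $\sum_j(r-|j-k|)_+\,\hmu(j)\ge1/B$, for $k=0,\dots,B$
\STATE $\Kcal\gets\emptyset$ \quad (the set of knots)
\FOR{$k\in\{0,\dots,B\}$ in nondecreasing order of $\rho(k)$}
\STATE add $k$ to $\Kcal$ if $|k-c|\ge\rho(k)$ for every $c\in\Kcal$
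\ENDFOR
\FOR{$c\in\Kcal$}
\STATE $u_c\gets$ the function on $[0,B]$ that is $1$ at $c$, $0$ at the other knots, linear between consecutive knots, and constant beyond the extreme knots
\STATE $\hPi_c\gets\sum_iu_c(BS_i)Y_i\big/\sum_iu_c(BS_i)$
\ENDFOR
\STATE $h(x)\gets\hPi_c$ with probability $u_c(Bg(x))$, for $c\in\Kcal$
\end{algorithmic}
\end{algorithm}

LOB is stated in Algorithm~\ref{alg:lob}. The radius $\rho(k)$ is the width needed to collect enough mass around $k$. Knots are then selected greedily, as in a covering argument. The functions $u_c$ sum to one, and the proof shows that every denominator is positive.

\begin{theorem}\label{thm:upper}
Let $n,B\ge1$, let $P$ be any distribution, and let the learner be $\beta$-stable under $P$. Put $v=B/n+B^3\beta^2$. The output $h$ of LOB satisfies
\[
\E\,\ECE(h)^2\le Cv,\qquad \E\,(\Br(h)-\Br(g))_+\le C(B^{-2}+v).
\]
For every $\alpha\in(0,1)$, it is $(\sqrt{Cv/\alpha},\alpha)$-marginally calibrated and $(B\sqrt{Cv/\alpha},\alpha)$-conditionally calibrated. With $B=\lceil\min\{n^{1/3},\beta^{-2/5}\}\rceil$, its cost is at most $C(n^{-2/3}+\beta^{4/5})$.
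\end{theorem}

We now turn to ensembles. A \emph{bagged ensemble} draws $L$ i.i.d.\ bags of indices from $[n]$, independently of the data. It trains an arbitrary $[0,1]$-valued base learner on each bag, with i.i.d.\ seeds, and $g$ is the average of the $L$ members. The score $g_i$ is the average of the members whose bag omits $i$, or $1/2$ if there are none. For $L=\infty$, averages are replaced by expectations.

We require the events $\{i\notin\text{bag}\}$ to be exchangeable and pairwise nonpositively correlated, with probability $q\ge1/4$. For $n\ge2$ this holds for the bootstrap, for subsampling at most $3n/4$ points, and for keeping each point independently with probability $1/2$. In particular it covers the random forests of \citet{breiman2001random}, with any splitting rule, depth and number of features.

\begin{lemma}[essentially \citealp{soloff2024bagging}]\label{lem:bagging}
For $n\ge2$, every bagged ensemble is $\beta$-stable under every $P$, with $\beta^2=\min\{1,12(1/n+1/L)\}$.
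\end{lemma}

Substituting this into Theorem~\ref{thm:upper} gives a guarantee whose only assumption on the data is that they are i.i.d.

\begin{corollary}\label{cor:forest}
Let $n\ge2$. For every bagged ensemble and every $P$, LOB applied to the out-of-bag scores satisfies the calibration and Brier bounds of Theorem~\ref{thm:upper} with $v=B^3(1/n+1/L)$. With $B=\lceil(1/n+1/L)^{-1/5}\rceil$, its cost is at most $C(1/n+1/L)^{2/5}$.
\end{corollary}

No model is refitted here, and $B$ depends only on $n$ and $L$.

\section{Lower bounds}\label{sec:lower}
Let $A$ be a deterministic, permutation-invariant learner, with $g=A(\D)$ and $g_i=A(\D\setminus\{Z_i\})$. A \emph{black-box calibrator} is a measurable randomized procedure that receives $\D$ and a test feature $x$, makes finitely many adaptive queries, and outputs $h(x)$. A query consists of any finite labeled dataset $T$ and any feature $x'$, and returns the number $A(T)(x')$. The number of queries is not bounded in advance, and the procedure may know $\beta$. LOB is a black-box calibrator that uses $n+1$ fits.

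\begin{theorem}\label{thm:blackbox}
For every $n\ge1$, $\beta\in[0,1]$ and black-box calibrator, there is a distribution $P$ and a learner $A$, $\beta$-stable under $P$, for which the cost is at least $c_0(n^{-2/3}+\beta^{4/5})$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:blackbox} together prove \eqref{eq:rate}. The hard learner works as follows. There are about $1/\theta$ groups, with base rates spaced $\theta$ apart. The learner holds a random list of labeled sets. When all but one of the points of a set appear in the training data, the set casts a vote for the label of the remaining point, and the score moves by order $\theta$. Votes are informative in a random half of the groups and are noise in the others. To retain accuracy, a calibrator has to follow the votes. To be calibrated, it has to know which groups are informative. But a set contained in $\D$ casts a vote for each of its members in turn when that member is left out. All of these votes repeat a single observation, and there are too few such sets to identify the informative groups.

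This learner is not a bagged ensemble, so Corollary~\ref{cor:forest} needs a separate lower bound. An \emph{out-of-bag calibrator} applies a possibly randomized map to $g(x)$, fitted in any way to $(S_i,Y_i)_{i\in[n]}$. Examples are LOB, and Platt scaling or isotonic regression on out-of-bag scores.

\begin{theorem}\label{thm:oob}
Consider bagged ensembles with $L=\infty$ in which each point enters the bag independently with probability $1/2$. For every $n\ge2$ and every out-of-bag calibrator, there is a distribution and a base learner for which the cost is at least $c_0n^{-2/5}$.
\end{theorem}

\section{Conclusion}
A stable learner can be calibrated on its own training data, and the minimax cost is of order $n^{-2/3}+\beta^{4/5}$. For random forests, this gives a DF calibration guarantee from scores that training already produces.

Our guarantees use randomized predictions and, outside of bagging, a known bound on $\beta$. We have not optimized the constants, and we do not claim that the conditional guarantee or the dependence on $\alpha$ is optimal. Theorem~\ref{thm:oob} uses an artificial base learner. Whether a faster rate holds for standard decision trees, or for calibrators that inspect the individual members of an ensemble, remains open.

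\appendix
\section{Proofs}\label{app:proofs}
We use two classical inequalities. The Efron--Stein inequality states that $\Var F\le\sum_i\E(F-\E_iF)^2$ for a function $F$ of independent variables \citep{efron1981jackknife}. The discrete maximal inequality states that if $a^*_k$ is the largest average of $|a_j|$ over integer intervals containing $k$, then $\sum_k(a_k^*)^2\le C\sum_ka_k^2$ \citep{hardy1930maximal}. For a real random variable $W$, we write $\|W\|_2=(\E W^2)^{1/2}$.

\subsection{Proof of Lemma~\ref{lem:variance}}
The operators $I-\E_i$ are commuting orthogonal projections, and $U_i=(I-\E_i)U_i$. Hence, for $i\ne j$,
\[
\E\langle U_i,U_j\rangle=\E\langle(I-\E_j)U_i,(I-\E_i)U_j\rangle\le\tfrac12\E\|U_i-\E_jU_i\|^2+\tfrac12\E\|U_j-\E_iU_j\|^2 .
\]
Sum over $i\ne j$ and add the diagonal terms. \qed

\subsection{Proof of Lemma~\ref{lem:weighted}}
Write $\lambda_i=\lambda(Z_i)$ and $\mathcal V=\sum_i\E(F-\E_iF)^2$, so that $\E F^2\le\mathcal V$. We have
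\[
\xi F=\frac1n\sum_i(\lambda_i-p)\E_iF+\frac1n\sum_i(\lambda_i-p)(F-\E_iF).
\]
Let $U_i=(\lambda_i-p)\E_iF$. Then $\E_iU_i=0$. Since $\Var\lambda_i\le p$, we also have $\E U_i^2\le p\,\E F^2$ and $\E(U_i-\E_jU_i)^2\le p\,\E(F-\E_jF)^2$ for $j\neq i$. By Lemma~\ref{lem:variance}, the first term has second moment at most $2p\mathcal V/n$.

On the event $\xi\le p$, we have $\frac1n\sum_i(\lambda_i-p)^2\le\frac1n\sum_i(\lambda_i+p)\le3p$. By Cauchy--Schwarz, the square of the second term is then at most $(3p/n)\sum_i(F-\E_iF)^2$. The claim follows from $(x+y)^2\le2x^2+2y^2$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
The bound is linear in $\beta^2$, so we may condition on the seed, use the conditional value of the left side of Definition~\ref{def:stability} as $\beta^2$, and average at the end. Define
\[
\bar g(x)=\E\,g(x),\qquad \beta_i^2=\E(g(X)-g_i(X))^2,\qquad \beta(x)^2=\frac1n\sum_i\E(g(x)-g_i(x))^2 .
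\]
Since $\E_ig(x)$ is the best approximation of $g(x)$ that does not depend on $Z_i$,
\begin{equation}\label{eq:ES}
\Var\,g(x)\le\sum_i\E(g(x)-\E_ig(x))^2\le n\beta(x)^2 .
\end{equation}
For a cell $a=(k,y)$, let $\lambda_a(Z)=\Lambda_k(\bar g(X))\ind{Y=y}$, $p_a=\E\lambda_a(Z)$ and $\xi_a=\frac1n\sum_i\lambda_a(Z_i)-p_a$. Thus $\xi$ is the sampling error for the fixed score $\bar g$. Cells with $p_a=0$ have $\xi_a=0$ almost surely and are omitted. We extend $\psi(\cdot,y)$ linearly to $[0,B]$, and write $Pf$ for the integral of $f$ over a fresh point, with $\D$ held fixed.

\paragraph{Step 1: replacing the trained score by its mean.}
Let $\phi(t,y)\in\mathbb R^{2B}$ have coordinates $\ind{y'=y}\min\{1,(Bt-k+1)_+\}$, for $k\in[B]$ and $y'\in\{0,1\}$. Then
\[
\psi(Bt,y)=\psi(0,y)+\langle\nabla\psi,\phi(t,y)\rangle,\qquad\|\phi(t,y)-\phi(t',y)\|\le B|t-t'| .
\]
Put $f(x,y)=\phi(g(x),y)-\phi(\bar g(x),y)$, and define $f_i$ in the same way from $g_i$. With $U_i=f_i(Z_i)-Pf_i$, we obtain
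\begin{equation}\label{eq:step1}
\hmu(\psi)-\mu(\psi)=\sum_a\xi_a\psi(a)+\langle\nabla\psi,W\rangle,\qquad W=\frac1n\sum_iU_i+\frac1n\sum_iP(f_i-f).
\end{equation}
The second term of $W$ has second moment at most $B^2\beta^2$. Since $f_i$ does not depend on $Z_i$, we have $\E_iU_i=0$. By \eqref{eq:ES},
\[
\E\|U_i\|^2\le B^2\,\E(g_i(X)-\bar g(X))^2\le2B^2(\beta_i^2+n\beta^2).
\]
For $j\ne i$, since $f_j$ does not depend on $Z_j$,
\[
\E\|U_i-\E_jU_i\|^2\le\E\|f_i(Z)-\E_jf_i(Z)\|^2\le\E\|f_i(Z)-f_j(Z)\|^2\le2B^2(\beta_i^2+\beta_j^2).
\]
Lemma~\ref{lem:variance} gives $\E\|\frac1n\sum_iU_i\|^2\le8B^2\beta^2$. Hence $\E\|W\|^2\le15B^2\beta^2$.

\paragraph{Step 2: expressing the sampling error through $\mu$.}
Let $R_1^2=\sum_a\xi_a^2/p_a$ and $\tilde\xi_a=\xi_a\ind{\xi_a\le p_a}$. Since $\E\xi_a^2\le p_a/n$, we have $\E R_1^2\le2(B+1)/n$. Also
\begin{equation}\label{eq:overflow}
\sum_a|\xi_a-\tilde\xi_a|\le R_1^2 .
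\end{equation}
Let $P_a$ be the probability measure with density $\lambda_a/p_a$ with respect to $P$, so that $\sum_ap_aP_a=P$. Define
\[
\bar\psi(a)=\int\psi(Bg(x),y)\,dP_a(x,y),\qquad d_a^2=\int(g(x)-\bar g(x))^2\,dP_a(x,y).
\]
By Jensen's inequality, $\sum_ap_a\bar\psi(a)^2\le\mu(\psi^2)$. Therefore
\begin{equation}\label{eq:mainterm}
\Big|\sum_a\tilde\xi_a\bar\psi(a)\Big|\le R_1\sqrt{\mu(\psi^2)} .
\end{equation}
For $a=(k,y)$, let $M_a=\max_{j\ne k}|\psi(j,y)-\psi(k,y)|/|j-k|$. Each ratio is at most an average of the absolute increments of $\psi(\cdot,y)$ over an interval adjacent to $k$. So the maximal inequality gives $\sum_aM_a^2\le C\|\nabla\psi\|^2$.

By linear interpolation, $|\psi(t,y)-\psi(k,y)|\le M_a|t-k|$ for all $t\in[0,B]$. Under $P_a$ we have $|B\bar g(x)-k|\le1$. Thus $|\psi(a)-\bar\psi(a)|\le M_a(1+Bd_a)$, and
\begin{equation}\label{eq:transport}
\Big|\sum_a\tilde\xi_a(\psi(a)-\bar\psi(a))\Big|\le CR_2\|\nabla\psi\|,\qquad R_2^2=\sum_a\tilde\xi_a^2(1+B^2d_a^2).
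\end{equation}
The variables $\tilde\xi_a$ and $d_a$ are dependent. We apply Lemma~\ref{lem:weighted} with $F=g(x)-\bar g(x)$ for each fixed $x$, and then \eqref{eq:ES}:
\[
\sum_a\E[\tilde\xi_a^2d_a^2]\le10\sum_ap_a\int\beta(x)^2\,dP_a=10\beta^2 .
\]
Hence $\E R_2^2\le1/n+10B^2\beta^2$. By \eqref{eq:step1}--\eqref{eq:transport} and $|\psi|\le1$, the lemma holds with $R=R_1+\sqrt B\,(\|W\|+CR_2)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix $\D$, and let $R$ be as in Lemma~\ref{lem:key}. Write $T(k,r)=\sum_j(r-|j-k|)_+\hmu(j)$. Since $T(k,B+1)\ge1$, we have $\rho(k)\le B+1$. The greedy selection has two properties.
\begin{itemize}
\item[(K1)] Distinct knots satisfy $|c-c'|\ge\max\{\rho(c),\rho(c')\}$, because the later knot has the larger radius.
\item[(K2)] If $k$ is at distance $d\ge1$ from $\Kcal$, then $d<\rho(k)$, and so $T(k,d)<1/B$.
\end{itemize}
Let $w_c=\mu(u_c)$ and $\widehat w_c=\hmu(u_c)$. By (K1), $u_c(j)\ge(1-|j-c|/\rho(c))_+$. Thus
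\begin{equation}\label{eq:mass}
\widehat w_c\ge\frac{T(c,\rho(c))}{\rho(c)}\ge\frac1{B\rho(c)}\ge\frac1{B(B+1)} .
\end{equation}
Let $f=\sum_cb_cu_c$ for real coefficients $b_c$. Summing over consecutive knots $c<c'$ and using (K1) and \eqref{eq:mass},
\begin{equation}\label{eq:energy}
\sum_{k=1}^B(f(k)-f(k-1))^2=\sum\frac{(b_{c'}-b_c)^2}{c'-c}\le4\sum_c\frac{b_c^2}{\rho(c)}\le4B\sum_cb_c^2\widehat w_c .
\end{equation}
Each $u_c$ is linear between consecutive integers. So the knot $I$ assigned to the test point can be drawn in two stages: first round $g(X)$ to a grid point $K$, and then choose $c$ with probability $u_c(K)$.

\paragraph{Calibration.}
Let $\Pi_c=\E[Y\mid I=c,\D]$, with $\Pi_c=\hPi_c$ if $w_c=0$. Put
\[
e_c=\hPi_c-\Pi_c,\qquad\Ecal=\sum_ce_c^2w_c,\qquad\widehat\Ecal=\sum_ce_c^2\widehat w_c,\qquad Q=\Ecal+8\widehat\Ecal .
\]
Consider the test functions
\[
\psi_1(k,y)=\sum_ce_c(\hPi_c-y)u_c(k),\qquad\psi_2(k,y)=\sum_ce_c^2u_c(k).
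\]
Both take values in $[-1,1]$. By Jensen's inequality and \eqref{eq:energy}, both satisfy $\mu(\psi^2)+\|\nabla\psi\|^2/B\le Q$. Moreover,
\[
\hmu(\psi_1)=0,\qquad\mu(\psi_1)=\mu(\psi_2)=\Ecal,\qquad\hmu(\psi_2)=\widehat\Ecal .
\]
With $\Gamma=R\sqrt Q+R^2$, Lemma~\ref{lem:key} gives $\Ecal\le\Gamma$ and $\widehat\Ecal\le2\Gamma$. Hence $Q\le17\Gamma$, which forces $\sqrt Q\le18R$. We conclude that
\[
\Ecal\le19R^2,\qquad\widehat\Ecal\le38R^2,\qquad\max_ce_c^2\le38B(B+1)R^2,
\]
where the last bound uses \eqref{eq:mass}. Now $h(X)-\E[Y\mid h(X),\D]=\E[e_I\mid h(X),\D]$. So $\ECE(h)^2\le\Ecal$, and the error at every predicted value is at most $\max_c|e_c|$. Taking expectations gives the ECE bound. Markov's inequality gives the marginal and conditional guarantees.

\paragraph{Brier score.}
Define $V(k)=(k-c)(c'-k)/B^2$ between consecutive knots $c<c'$, and $V(k)=\mathrm{dist}(k,\Kcal)/B$ beyond the extreme knots. The first rounding preserves the mean and adds variance at most $1/(4B^2)$ to the score. Between knots, the second rounding preserves the mean and adds variance $V(K)$. Beyond the extreme knots, it moves the score by $V(K)$, which changes the squared loss by at most $2V(K)$. Since $\Pi_I$ is the best predictor based on $I$,
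\begin{equation}\label{eq:brier}
\Br(h)\le\E[(Y-I/B)^2\mid\D]+\Ecal\le\Br(g)+\frac1{4B^2}+2\mu(V)+\Ecal .
\end{equation}
We first bound $\hmu(V)$. For consecutive knots with $\ell=c'-c\ge2$, put $d=\lfloor\ell/2\rfloor$. The points $c+d$ and $c'-d$ are at distance $d$ from $\Kcal$. Every integer $j\in[c,c']$ satisfies
\[
(j-c)(c'-j)\le\ell\min\{j-c,c'-j\}\le\ell\big[(d-|j-c-d|)_++(d-|j-c'+d|)_+\big].
\]
By (K2), this interval contributes at most $2\ell/B^3$ to $\hmu(V)$. Applying (K2) at $k=0$ and $k=B$ shows that each outer interval contributes at most $1/B^2$. Hence $\hmu(V)\le4/B^2$.

Next, $0\le V\le1$, and the increments of $V$ are at most $1/B$, so $\|\nabla V\|^2/B\le2/B^2$. By Lemma~\ref{lem:key},
\[
\mu(V)\le4/B^2+R\sqrt{\mu(V)+2/B^2}+R^2,
\]
which gives $\mu(V)\le10/B^2+3R^2$. By \eqref{eq:brier}, $\Br(h)-\Br(g)\le21/B^2+25R^2$. Taking expectations proves the Brier bound. The last claim follows by substituting the stated value of $B$. \qed

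\subsection{Proof of Lemma~\ref{lem:bagging}}
Fix $\D$ and $x$. Let $f\in[0,1]$ be the prediction of a random member, and let $O_i$ indicate that its bag omits $i$. For $L=\infty$, we have $g_i(x)-g(x)=\mathrm{Cov}(f,O_i)/q$. The covariance matrix of $(O_i)$ has diagonal $q(1-q)$ and a common off-diagonal entry in $[-q(1-q)/(n-1),0]$. Its largest eigenvalue is therefore at most $2q$. By Cauchy--Schwarz, $\sum_i\mathrm{Cov}(f,O_i)^2\le2q\,\Var f\le q/2$. Hence $\frac1n\sum_i(g_i(x)-g(x))^2\le1/(2qn)$.

For finite $L$, the score $g(x)$ differs from its $L=\infty$ value by at most $1/(4L)$ in mean square. Given the number $L_i\sim\mathrm{Bin}(L,q)$ of bags that omit $i$, the corresponding error for $g_i(x)$ is at most $1/(2(L_i+1))$. This has mean at most $1/(2qL)$. The triangle inequality bounds the left side of Definition~\ref{def:stability} by $(3/q)(1/n+1/L)$. \qed

\subsection{Proof of Theorem~\ref{thm:blackbox}}
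Both lower bounds use the following two facts, in which $g$ and $h$ stand for their values at the test point and $\Delta=h-g$. First,
\begin{equation}\label{eq:excess}
\E\,\Br(h)-\E\,\Br(g)=\|\Delta\|_2^2-2\,\E[\Delta(Y-g)] .
\end{equation}
Second, for any bounded function $\varphi$ determined by the learner, the distribution and $\D$,
\begin{equation}\label{eq:test}
\E[(Y-h)\varphi(h)]\le\big(\E\,\ECE(h)^2\big)^{1/2}\,\|\varphi(h)\|_2 .
\end{equation}
Both remain true when the learner and the distribution are random.

Let $a>0$ be a small absolute constant, and let $\theta_0\le a^2$ be small enough in terms of $a$. The constants $C$ below do not depend on either. We show that the worst-case cost exceeds $\delta=a^2\theta^2/300$ in each of two cases:
\begin{itemize}
\item[(I)] $\beta>0$, with $\theta=\theta_0\beta^{2/5}$ and $t=\theta^2/a$;
\item[(II)] any $\beta\geq 0$, with $\theta=\theta_0n^{-1/3}$ and $t=0$.
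\end{itemize}
Put $m=\lceil\theta^{-3/2}\rceil$. For small $\theta_0$, we have $(1+t)^m\le1+a$.

\paragraph{Step 1: a random distribution and learner.}
Take $\Xcal=[0,1]$ and $M=\lfloor1/(2\theta)\rfloor$ groups. Group $b\in[M]$ has base rate $\pi_b=1/4+b\theta$, and we write $v_b=\pi_b(1-\pi_b)\in[3/16,1/4]$. Independently for each group, draw a uniform sign $\sigma_b$ and $N$ support points. Each support point has an independent uniform location in $[0,1]$ and an independent $\mathrm{Bern}(\pi_b)$ true label. Let $P$ be uniform on these $MN$ labeled points. Below, $o(1)$ refers to $N\to\infty$ with everything else fixed.

A \emph{pattern} in group $b$ is a nonempty set $F$ of pairs $(x,y)$, where the features $x$ are distinct support points of group $b$. It is \emph{correct} if all its labels are true. Give each pattern an independent Poisson process of \emph{marks} on $(0,\infty)$, with rate
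\[
t^{|F|-1}\big(1+\theta(1+\sigma_b)\ind{F\text{ is correct}}\big),\qquad\text{where }0^0=1 .
\]
For every integer $s$, let $\lambda_s=a(1+t)^{-s}$.

Given a dataset $T$, the learner discards features that lie outside the support or occur with both labels, and removes duplicates. Call the result $T^\circ$. If $x$ is outside the support, let $A(T)(x)=1/2$. Otherwise let $b$ be the group of $x$. Let $T'$ consist of the pairs of $T^\circ$ in group $b$ with feature different from $x$, and let $s=|T'|$. The number of \emph{votes} $V_y$ for label $y$ is the total number of marks in $(0,\lambda_s]$ on the patterns $U\cup\{(x,y)\}$ with $U\subseteq T'$. Define
\[
A(T)(x)=\pi_b+\gamma(T)\,v_b\,\theta\,\mathrm{sign}(V_1-V_0),
\]
where $\mathrm{sign}(0)=0$. In case (I), $\gamma(T)=\min\{1,(|T^\circ|-n+m)_+/m\}$. In case (II), $\gamma\equiv1$.

The $n$ training points and the test point are distinct with probability $1-o(1)$. All quantities that we average are bounded. So, up to $o(1)$, we may work in the experiment where the $n+1$ points have i.i.d.\ uniform groups and are distinct. Let $J$ be the group of the test point, and let $s$ now be the number of training points in group $J$. Since $\sum_{U\subseteq T'}t^{|U|}=(1+t)^s$, the votes that determine $g(X)$ satisfy
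\begin{equation}\label{eq:votes}
V_y\sim\mathrm{Poisson}\big(a(1+\theta(1+\sigma_J)\ind{y=Y})\big),
\end{equation}
independently, given the signs, groups and labels. We have $g=\pi_J+v_J\theta S$, where $S=\mathrm{sign}(V_1-V_0)$.

\paragraph{Step 2: stability.}
In case (II), the learner ignores its data and is $0$-stable. In case (I), deleting a training point changes $\gamma$ by $1/m$. It can change the votes only if the point is in group $J$, which has probability $1/M$. In that event, we lose the marks on patterns that contain the point, and gain the marks in $(\lambda_s,\lambda_{s-1}]$ on the others. Both numbers have mean at most $Cat=C\theta^2$. Hence, for every $\sigma$,
\[
\E[(g(X)-g_1(X))^2\mid\sigma]\le C\theta^2(m^{-2}+\theta^2/M)+o(1)\le C\theta^5+o(1)\le\beta^2/2+o(1).
\]
We need stability for the realized pair $(A,P)$. Take two independent draws of $n+1$ points. With probability $1-o(1)$ they are disjoint, and then they involve disjoint sets of labels and patterns. Thus, given $\sigma$, the variance of $\E[(g(X)-g_1(X))^2\mid A,P]$ is $o(1)$. By symmetry of $A$ and Chebyshev's inequality, $A$ is $\beta$-stable under $P$ with probability $1-o(1)$.

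Suppose, for a contradiction, that the calibrator has cost at most $\delta$ on every $\beta$-stable pair. Then both terms in Definition~\ref{def:cost}, averaged over $(A,P)$, are at most $\delta+o(1)$.

\paragraph{Step 3: what the calibrator can see.}
Let $n_b$ be the number of the $n+1$ observed features in group $b$. Call a mark in group $b$ \emph{visible} if it is at most $\lambda_{n_b-m-1}$ and all the features of its pattern are observed. Let $\Omega$ consist of the observed features, their groups, the training labels, the visible marks and the calibrator's randomness.

We claim that $h$ is almost surely a function of $\Omega$. Run the calibrator with a modified learner whose support consists of the observed features only. In case (I), a query with $\gamma(T)=0$ returns $\pi_b$ or $1/2$. A query with $\gamma(T)>0$ omits at most $m$ observed features from $T^\circ$, so $|T'|\ge n_b-m-1$ and only visible marks are used. In case (II), $\lambda_s\equiv a$, so again only visible marks are used. This run is therefore a function of $\Omega$. The locations of the unobserved support points are uniform and independent of $\Omega$, so almost surely none of them occurs in its finitely many queries. By induction over the queries, the modified run and the true run coincide. This proves the claim. Clearly $g$ and $S$ are also functions of $\Omega$.

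\paragraph{Step 4: the sign $\sigma_J$ stays hidden.}
Given all groups and all $n+1$ labels, $\sigma_J$ affects only the visible marks on correct patterns of group $J$. Their total number is Poisson with mean $\nu$ if $\sigma_J=-1$, and with mean $(1+2\theta)\nu$ if $\sigma_J=1$. In case (I),
\[
\nu\le\lambda_{s-m}(1+t)^{s+1}/t\le4a/t=4a^2/\theta^2 .
\]
In case (II), $\nu=a(s+1)$, so $\E\nu\le Ca(n\theta+1)$. In both cases $\theta^2\,\E\nu\le Ca^2$.

The $\chi^2$-divergence between the two laws is $e^{4\theta^2\nu}-1$. For a uniform sign, this divergence bounds the second moment of the posterior mean. Forgetting $Y$ can only decrease that second moment. Hence $\bar\sigma=\E[\sigma_J\mid\Omega]$ satisfies
\begin{equation}\label{eq:hidden}
\|\bar\sigma\|_2^2\le\E\min\{1,e^{4\theta^2\nu}-1\}\le8\theta^2\,\E\nu\le Ca^2 .
\end{equation}

\paragraph{Step 5: the conditional law of the label.}
Let $V_y'\ge V_y$ count the visible marks on the patterns $U\cup\{(X,y)\}$, where $U$ ranges over sets of correctly labeled training points in group $J$. Given the signs, groups and labels, $V'_y-V_y$ is an independent Poisson variable with mean at most $2a^2$. These patterns are the only visible ones whose rates depend on $Y$, and their total rate does not depend on $Y$. By Bayes' rule, $\eta=\Pr(Y=1\mid\Omega,\sigma)$ satisfies
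\[
\frac{\eta}{1-\eta}=\frac{\pi_J}{1-\pi_J}\,\big(1+\theta(1+\sigma_J)\big)^{V_1'-V_0'} .
\]
Define the remainder $\varrho$ by
\begin{equation}\label{eq:eta}
\eta-g=\sigma_Jv_J\theta S+\varrho .
\end{equation}
Put $V'=V_0'+V_1'$, and let $G$ be the event $V'=V_0+V_1\le1$. On $G$, a Taylor expansion gives $|\varrho|\le C\theta^2$. In general, $|\varrho|\le C\theta V'$. By \eqref{eq:votes} and the bound on $V_y'-V_y$, we have $\E[(V')^2\mathbf 1_{G^c}]\le Ca^2$. Since $\theta\le a^2$,
\begin{equation}\label{eq:remainder}
\|\varrho\|_2\le Ca\theta,\qquad\E|\varrho|\le Ca^2\theta .
\end{equation}

\paragraph{Step 6: accuracy forces miscalibration.}
Since $\Delta$ is a function of $\Omega$, equations \eqref{eq:hidden}--\eqref{eq:remainder} give
\[
\E[\Delta(Y-g)]=\E[\Delta\,\bar\sigma v_J\theta S]+\E[\Delta\varrho]\le Ca\theta\|\Delta\|_2 .
\]
By \eqref{eq:excess} and Step 2, it follows that $\|\Delta\|_2\le Ca\theta$ for large $N$. With $r=\theta/16$, we get $\Pr(|\Delta|>r)\le Ca^2$. Now take
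\[
\varphi(u)=\sum_b\sigma_b\,\ind{|u-\pi_b-v_b\theta|\le r}.
\]
The $3M$ possible values of $g$ are at least $3r$ apart. So $|\varphi|\le1$, and $\varphi(h)=\sigma_J\ind{S=1}$ whenever $|\Delta|\le r$. By \eqref{eq:eta},
\[
\E[(Y-h)\varphi(h)]=\E[\sigma_Jv_J\theta S\varphi(h)]+\E[\varrho\,\varphi(h)]-\E[\Delta\varphi(h)] .
\]
By \eqref{eq:votes}, $\Pr(S=1)\ge a/2$. So the first term is at least $3a\theta/32-Ca^2\theta$. The second is at most $Ca^2\theta$ in absolute value. For the third,
\[
|\E[\Delta\varphi(h)]|\le|\E[\Delta\,\bar\sigma\,\ind{S=1}]|+2\|\Delta\|_2^2/r\le Ca^2\theta .
\]
For small $a$, we obtain $\E[(Y-h)\varphi(h)]\ge a\theta/16$. By \eqref{eq:test}, $\E\,\ECE(h)^2\ge a^2\theta^2/256-o(1)$. This contradicts Step 2 for large $N$. Combining cases (I) and (II) proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:oob}}
Let $\epsilon>0$ be a small absolute constant. The constants $C$ below do not depend on it. Put $\theta=\epsilon n^{-1/5}$ and $N=\lceil(\epsilon\theta)^{-3}\rceil$, so that $\theta^2n/N\le\epsilon^2$.

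\paragraph{Step 1: a random distribution and base learner.}
There are $N$ clusters. For each cluster $b$, draw independent uniform angles $U_b,U_b'$ and a uniform sign $\sigma_b$. Let $\bar\kappa=\E(\cos\theta)^{s}$ for $s\sim\mathrm{Bin}(n,1/N)$, and let $f_b=\frac12+\frac{\bar\kappa}8\cos U_b'$. A data point has a uniform cluster $J$, a label $Y\sim\mathrm{Bern}(f_J)$, and an independent $W\sim\mathrm{Unif}[-1,1]$. Its feature is $(J,W,\tilde Y)$, where $\tilde Y=2Y-1$. An out-of-bag calibrator does not see features.

Suppose a bag has $\ell$ points in cluster $b$, whose values of $\tilde Y$ sum to $T$. At $x=(b,w,\tilde y)$, the base learner predicts
\[
\tfrac12+\tfrac1{16}\big[(2\cos\theta-1)^\ell\cos U_b'+\cos\big(U_b+\sigma_b\theta(2T+\tilde y)\big)\big]+\epsilon\theta w\in[0,1].
\]
Let $s_b$ be the number of training points in cluster $b$, and put
\[
\kappa_b=(\cos\theta)^{s_b},\qquad\Phi_b=U_b+\sigma_b\theta\sum_{i:J_i=b}\tilde Y_i\pmod{2\pi}.
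\]
We average over bags using $(1+e^{\pm2\mathrm{i}\theta})/2=e^{\pm\mathrm{i}\theta}\cos\theta$. For a test feature and for a training point $i$ in cluster $b$, this gives
\begin{align*}
g(b,w,\tilde y)&=\tfrac12+\tfrac{\kappa_b}{16}\big[\cos U_b'+\cos(\Phi_b+\sigma_b\theta\tilde y)\big]+\epsilon\theta w,\\
S_i&=\tfrac12+\tfrac{\kappa_b}{16\cos\theta}\big[\cos U_b'+\cos\Phi_b\big]+\epsilon\theta W_i .
\end{align*}
Given $(\D,U',\sigma)$, the angles $\Phi_b$ are i.i.d.\ uniform. So $\Ical=(\D,U',\Phi)$ is independent of $\sigma$, and it determines all out-of-bag scores and labels. Thus $h$ is a function of $\Ical$, the test score $g$ and independent randomness.

For the test point, put $\zeta=\sigma_J\tilde Y$. Given $(\Ical,J,W,Y)$, the signs $\zeta$ and $(\sigma_b)_{b\ne J}$ are independent and uniform. Finally, $s\mapsto(\cos\theta)^s$ is $\theta^2$-Lipschitz on the nonnegative integers, so
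\begin{equation}\label{eq:kappa}
\Var\,\kappa_b\le\theta^4n/N\le\epsilon^2\theta^2,\qquad\E(1-\kappa_b)\le\epsilon^2 .
\end{equation}

\paragraph{Step 2: the calibrator cannot improve much on $g$.}
Let $k_b$ be the density of $g$ given $\Ical$ and $J=b$. Because of $W$, we have $k_b\le1/(\epsilon\theta)$. Given $\Ical$ and $J$, the label $Y$ is independent of $g$. Define
\[
p(u)=\frac1N\sum_bk_b(u),\qquad q(u)=\frac1N\sum_b(f_b-u)k_b(u).
\]
Then $\|\E[Y-g\mid\Ical,g]\|_2^2=\E\int_0^1q^2/p$, with $0/0=0$.

Let $\bar p$ and $\bar q$ be the conditional means given the cluster sizes $\mathbf s=(s_b)$. Given $\mathbf s$, the summands are independent. So $p(u)$ and $q(u)$ have conditional variances at most $\bar p(u)/(N\epsilon\theta)\le\epsilon^2\theta^2\bar p(u)$. Since $|q|\le p$, considering separately the cases $p\ge\bar p/2$ and $p<\bar p/2$ gives
\[
\frac{q^2}{p}\le\frac{2q^2+2(p-\bar p)^2}{\bar p}.
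\]
Therefore
\[
\E\int\frac{q^2}p\le2\,\E\int\frac{\bar q^2}{\bar p}+4\epsilon^2\theta^2=2\,\|\E[f_J-g\mid\mathbf s,g]\|_2^2+4\epsilon^2\theta^2 .
\]
Put $\Phi'=\Phi_J+\theta\zeta$. Then
\[
f_J-g=\tfrac{\bar\kappa}{16}(\cos U_J'-\cos\Phi')+\tfrac{\bar\kappa-\kappa_J}{16}(\cos U_J'+\cos\Phi')-\epsilon\theta W .
\]
The angles $U_J'$ and $\Phi'$ are i.i.d.\ uniform and independent of $(\mathbf s,J,W)$, and $g$ is symmetric in them. So the first term has mean zero given $(\mathbf s,g)$. By \eqref{eq:kappa}, the other two have norm at most $\epsilon\theta$ each. We conclude that $\E[\Delta(Y-g)]\le C\epsilon\theta\|\Delta\|_2$.

If the averaged excess Brier score is larger than $\epsilon^2\theta^2$, the theorem is proved. Otherwise, \eqref{eq:excess} gives $\|\Delta\|_2\le C\epsilon\theta$.

\paragraph{Step 3: a predictor close to $g$ is miscalibrated.}
Let $g_b^\pm=\frac12+\frac{\kappa_b}{16}[\cos U_b'+\cos(\Phi_b\pm\theta)]\in[3/8,5/8]$, so that $|g-g_J^\zeta|\le\epsilon\theta$. Call a cluster \emph{good} if $\kappa_b\ge1/2$ and $\Phi_b\in[\pi/3,2\pi/3]$. By \eqref{eq:kappa}, this has probability at least $1/7$. With $r=\theta/50$, a good cluster has
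\[
|g_b^+-g_b^-|=\tfrac{\kappa_b}8\sin\Phi_b\sin\theta>2r .
\]
Define
\[
\chi_b(u)=\ind{b\text{ is good},\ |u-g_b^+|\le r},\qquad\varphi=\sum_b\sigma_b\chi_b .
\]
The functions $\chi_b$ are determined by $\Ical$. Take $\epsilon\le1/100$. If $|\Delta|\le r/2$, then $\chi_J(h)=\ind{J\text{ is good},\ \zeta=1}$ and $|Y-h|\ge1/4$. By Step 2, $|\Delta|>r/2$ has probability at most $C\epsilon^2$. The signs $\sigma_b$ with $b\ne J$ average to zero, and $(Y-h)\sigma_J=|Y-h|\zeta$. Hence, for small $\epsilon$,
\[
\E[(Y-h)\varphi(h)]=\E[\,|Y-h|\,\zeta\,\chi_J(h)]\ge\tfrac1{56}-C\epsilon^2\ge\tfrac1{100}.
\]
Every cross term of $\varphi(h)^2$ also contains a sign $\sigma_b$ with $b\ne J$. Thus $\E\varphi(h)^2\le\E\sup_u\sum_b\chi_b(u)$.

To bound this, choose $O(1/\theta)$ intervals of length $4r$ such that each $[u-r,u+r]$ with $u\in[0,1]$ lies in one of them. For a good cluster, the derivative of $g_b^+$ with respect to $\Phi_b$ is bounded away from zero. So, given $\mathbf s$, the number of good clusters with $g_b^+$ in a fixed interval is a sum of independent indicators, with mean and variance at most $CN\theta$. Bounding the largest deviation by the root of the sum of squared deviations gives
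\[
\E\varphi(h)^2\le CN\theta+C\sqrt N\le CN\theta\le C\epsilon^{-3}\theta^{-2}.
\]
By \eqref{eq:test}, the averaged squared ECE is at least $c_0\epsilon^3\theta^2$. In either case, some realization of $(U,U',\sigma)$ has cost at least $c_0n^{-2/5}$. \qed

\subsection{Proof of Proposition~\ref{prop:split}}
Let $X=(W,W')$ be uniform on $[0,1]^2$, and let $Y\sim\mathrm{Bern}(W)$. Define
\[
A(T)(X)=(1-\lambda)W+\lambda W',\qquad\lambda=\min\{1,\beta(n-|T|)_+\}.
\]
This learner is $\beta$-stable, and $g=W$ is the Bayes predictor. The split method sees only the score $S$ with $\lambda=\min\{1,r\beta\}$. With probability at least $1/4$ we have $S\in[1/4,3/4]$, and then $W$ is conditionally uniform on an interval of length at least $\lambda/4$. So the excess Brier score is at least $\E\,\Var(W\mid S)\ge c_0\min\{1,r^2\beta^2\}$.

For a learner that ignores its data, the split method is a black-box calibrator with sample size $r$. Case (II) in the proof of Theorem~\ref{thm:blackbox} gives such a learner with cost at least $c_0r^{-2/3}$. Finally, $\max\{\min\{1,r^2\beta^2\},r^{-2/3}\}\ge\beta^{1/2}$. \qed

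\end{document}
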